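# Joint inference for all Sobol indices by a sequential pick freeze method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol indices measure the share of the variance of a model output that is due to a group of inputs. A model with $p$ independent inputs has $2^p$ closed indices. The joint central limit theorem of Gamboa, Janon, Klein, Lagnoux and Prieur covers all of them at the price of about $2^pN$ model runs. We construct a sequential pick freeze estimator that uses the same input sample and the same fourth moment assumption. It satisfies a joint central limit theorem with a covariance matrix that is no larger, and it needs at most $\exp(Cp^{1/4}\log^5(2pN))$ runs. We also give significance tests, a concentration inequality and a Berry-Esseen bound, each valid for all the indices at once.

## 1 Introduction

When the inputs of a computer model are uncertain, one wants to know which groups of inputs drive the output. The closed Sobol index of a group is the fraction of the output variance that the group explains. The pick freeze method estimates it from pairs of runs that share the inputs of the group. The method needs no regularity of the model and no structure on the input spaces.

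The main theorem of Gamboa, Janon, Klein, Lagnoux and Prieur [11, Theorem 3.1] gives the joint Gaussian limit, at rate $\sqrt N$, of two pick freeze estimators of $k$ closed indices. It assumes only a fourth moment and uses $(k+1)N$ runs. Efficiency within this design is studied in [13, 16]. Much later work aims at lowering the cost. Replicated designs [22] and rank statistics [10] treat indices of low order, randomized pick freeze [7] treats sparse additive models, and kernel estimators [6] require smoothness. An on-line mirror descent for all the indices is analysed in [5]. For all groups and an arbitrary model, the lowest published cost that we know is of order $2^{p/2}N$. It follows from the bilinear estimators of Owen [19], by splitting the inputs into two halves.

We improve the theorem of [11] by bringing the cost of all $2^p$ indices down to
$$\exp\big(Cp^{1/4}\log^5(2pN)\big),$$
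with a limit covariance dominated by both matrices of [11]. The Gaussian approximation holds jointly for all the indices when $N$ is polynomial in $p$. The cost is then $\exp(p^{1/4+o(1)})$.

The closest results come from learning theory. For tolerant junta testing, Nadimpalli and Patel [18] obtain the exponent $1/2$ with a non-adaptive design. The best published exponent that we know for this problem, and for agnostic learning of conjunctions, is $1/3$ [3, 8]. The exponent $1/4$ appears in the work of Bottesch, Gavinsky and Klauck [2] on quantum protocols for set disjointness under product distributions, at a fixed error level. A central limit theorem requires errors much smaller than $N^{-1/2}$. Our main step is therefore an approximation of disjointness with exponent $1/4$ and *polylogarithmic* dependence on the error (Lemmas 4.3 and 4.4), proved independently of [2].

Several tools are borrowed. Lemma 4.3 uses the sifting and positivity arguments of Kelley and Meka [15], in the matrix form of [14], and the isolation trick of [23]. The bracketing in Lemma 4.2 is that of Bazzi [1] and Razborov [20]. The update rule is the multiplicative weights rule of [12]. Recombining the coordinates of a sample to reduce variance is classical, see [17].

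The gain is theoretical and concerns large $p$. We count model runs only, and the auxiliary computations are exponential in $p$. We do not know whether the exponent $1/4$ is optimal.

Section 2 defines the estimator. Section 3 contains the joint central limit theorem and the tests. Section 4 proves the concentration inequality on which the cost bound rests. Section 5 gives the Berry-Esseen bound.

## 2 Sequential pick freeze method

### 2.1 Model and Sobol indices

Let $Y=f(X)$, where $X=(X_1,\dots,X_p)$ has law $P=P_1\otimes\dots\otimes P_p$ on a product of arbitrary measurable spaces. We assume $V=\operatorname{Var}Y>0$ and $\mathbb E Y^4<\infty$, and put $\kappa=\mathbb E(Y-\mathbb EY)^4/V^2$. For $u\subset I_p=\{1,\dots,p\}$, the closed index is
$$S^u=\operatorname{Var}\big(\mathbb E(Y\mid X_j,\ j\in u)\big)/V.$$
For a family $\mathbf u=(u_1,\dots,u_k)$ of distinct subsets, we write $S^{\mathbf u}=(S^{u_1},\dots,S^{u_k})$, and likewise for other quantities indexed by subsets.

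Let $X'$ be an independent copy of $X$, common to all subsets. We denote by $Y^u$ the value of $f$ at the point equal to $X$ on $u$ and to $X'$ elsewhere. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $\mathcal P$ be the set of subsets of $I_p$, and let $f=\sum_a f_a$ be the Hoeffding decomposition. Then $\mu_f(\{a\})=\operatorname{Var}(f_a)/V$ defines a probability measure on the nonempty subsets. Put
$$\varphi_b(a)=\mathbf 1_{\{a\cap b=\emptyset\}},\qquad a,b\in\mathcal P,$$
and write $\mu(\varphi)=\int\varphi\,d\mu$. We have
$$S^u=\mu_f(\varphi_{I_p\setminus u}),\qquad \varphi_b\varphi_{b'}=\varphi_{b\cup b'}.\tag{1}$$

A single index is estimated in a standard way.

**Lemma 2.1.** *Let $0<\tau,\delta\le1/2$, $K\ge1$ and $u\subset I_p$. From at most $CK\tau^{-2}\log(2/\delta)$ runs one can compute a number which, if $\kappa\le K$, lies within $\tau$ of $S^u$ with probability at least $1-\delta$.*

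*Proof.* The variable $\frac12(Y-Y^u)^2$ has mean $V(1-S^u)$ and variance at most $4\kappa V^2$. Take the median of $C\log(2/\delta)$ averages, each over $CK\tau^{-2}$ independent copies. By the Chebyshev and Hoeffding inequalities, it lies within $\tau V/4$ of the mean with probability at least $1-\delta/2$. The same construction for the empty set estimates $V$. The ratio of the two estimates is then within $\tau$ of $1-S^u$. A ratio with zero denominator is set to $0$. ∎

### 2.2 Monte Carlo estimation of all the indices

**Selection of sets.** Let $\mu$ be a known probability measure on $\mathcal P$ and let $0<\zeta\le1/2$. We build a list $b_1,b_2,\dots$ in which repetitions are allowed. Given $b_1,\dots,b_{l-1}$, we choose as $b_l$ any set $b$ such that
$$\min_{x\in\mathbb R^{l-1}}\Big\{\Big\|\varphi_b-\sum_{i<l}x_i\varphi_{b_i}\Big\|_{L^2(\mu)}^2+\sum_{i<l}x_i^2\Big\}>\zeta^2.\tag{2}$$
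We stop when there is no such set. The following bound is proved in Sections 4.2 and 4.3.

**Proposition 2.2.** *There is an absolute constant $C_1$ such that, for every $\mu$, the list has length at most*
$$n(p,\zeta)=\big\lceil\exp\big(C_1p^{1/4}\log^5(2p/\zeta)\big)\big\rceil .$$

Let $\mathcal B(\mu)$ be the family of unions $b\cup b'\cup b''$, where each of $b,b'$ is empty or in the list, and $|b''|\le3$.

**The procedure $\mathcal A(\varepsilon,\delta,K)$.** Let $0<\varepsilon,\delta\le1/2$ and $K\geq1$. Set
$$\zeta=\frac{\varepsilon}{2p^2},\qquad n=n(p,\zeta),\qquad \tau=\frac{\varepsilon}{54p^3n},\qquad r=\Big\lceil\frac{2p}{\tau^2}\Big\rceil,\qquad \delta'=\frac{\delta}{r(n+1)^2(p+1)^3}.$$
Start from the uniform measure $\mu$ on the nonempty subsets, and perform at most $r$ rounds of the following form.

1. For each $b\in\mathcal B(\mu)$, compute an estimate $y_b$ of $S^{I_p\setminus b}$ by Lemma 2.1, with fresh draws, accuracy $\tau/4$ and error probability $\delta'$.
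2. If $|y_b-\mu(\varphi_b)|\le3\tau/4$ for all these $b$, stop.
3. Otherwise choose a set $b$ violating this inequality. Replace $\mu$ by the probability measure proportional to $e^{\pm\tau\varphi_b}\mu$, with the sign of $y_b-\mu(\varphi_b)$.

The output is $\widetilde S^u=\mu(\varphi_{I_p\setminus u})$ for every $u\subset I_p$, where $\mu$ is the last measure.

**The estimator.** The design of [11] is built from $N$ copies of $(X,X')$, that is, from $2N$ independent input vectors $X^{(1)},\dots,X^{(2N)}$. Let $\widehat P_j$ be the empirical measure of their $j$-th coordinates, and let $\widehat P=\widehat P_1\otimes\dots\otimes\widehat P_p$.

We define $(\widehat S^u_N)_{u\subset I_p}$ as the output of $\mathcal A(1/N,1/N,N)$ when the inputs are drawn from $\widehat P$. Every run is thus made at a recombination of the original input values. No knowledge of $\kappa$ is needed.

## 3 Joint CLT for all the indices and simultaneous tests

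### 3.1 Main result

Indices and estimators are invariant under affine changes of the output. In this section and in Section 5 we therefore assume $\mathbb EY=0$ and $V=1$. The limit matrices $\Gamma_{\mathbf u,S}$ and $\Gamma_{\mathbf u,T}$ of [11, Theorem 3.1] are then the covariance matrices of
$$\big(YY^{u_l}-S^{u_l}Y^2\big)_{l\le k}\quad\text{and}\quad\Big(YY^{u_l}-\frac{S^{u_l}}{k+1}\Big(Y^2+\sum_{i\le k}(Y^{u_i})^2\Big)\Big)_{l\le k}.\tag{3}$$
With $g_u=\mathbb E(Y\mid X_j,\ j\in u)$, define the centered variables
$$\psi_u(X)=\sum_{j=1}^p\mathbb E\big(2Yg_u-g_u^2-S^uY^2\mid X_j\big),\qquad \overline\psi_u=\frac1{2N}\sum_{i=1}^{2N}\psi_u(X^{(i)}).$$
Put $\Gamma^*_{\mathbf u}=\frac12\operatorname{Cov}(\psi_{\mathbf u}(X))$.

**Theorem 3.1.** *Let $\mathbb EY^4<\infty$ and $N\ge2$.*

1. *The $2^p$ estimates $\widehat S^u_N$ require in total at most $\exp\big(Cp^{1/4}\log^5(2pN)\big)$ runs of the model.*

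2. *For every $0<s\le1$,*
$$\mathbb P\Big(\max_{u\subset I_p}\sqrt N\,\big|\widehat S^u_N-S^u-\overline\psi_u\big|>s\Big)\le\frac{C\kappa p^3}{s\sqrt N}.\tag{4}$$

3. *For every family $\mathbf u$,*
$$\sqrt N\big(\widehat S^{\mathbf u}_N-S^{\mathbf u}\big)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N_k(0,\Gamma^*_{\mathbf u}).$$
*Moreover, $\Gamma_{\mathbf u,S}-\Gamma^*_{\mathbf u}$ and $\Gamma_{\mathbf u,T}-\Gamma^*_{\mathbf u}$ are positive semidefinite.*

### 3.2 Particular cases

1. Consider models with $p\to\infty$ and bounded $\kappa$, and take $N=p^A$ for an integer $A>6$. By (4), all the indices are simultaneously asymptotically linear, at a cost of $\exp(p^{1/4+o(1)})$ runs. The cost stays $2^{o(p)}$ as long as $\log N=o(p^{3/20})$.

2. For fixed $p$ and $N\to\infty$, the procedure uses more runs than the design of [11]. In that regime one should apply Lemma 2.1 directly under $\widehat P$, with accuracy $1/(t\sqrt N)$ and $K=1/\delta=t$, where $t\to\infty$ arbitrarily slowly. The proof below gives the same Gaussian limit with $O(kNt^3\log t)$ runs.

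3. The covariance can be strictly smaller. Let $X_1,X_2$ be standard Gaussian and $u=\{1\}$. For $Y=(X_1+X_2)/\sqrt2$ we find $\psi_u=(X_1^2-X_2^2)/4$, so that $\Gamma_u^*=1/8$ while $\Gamma_{u,S}=3/4$. For $Y=X_1X_2$ the two values are $0$ and $3$.

### 3.3 Proof of Theorem 3.1

Part 1 is the cost bound of Theorem 4.1 below.

**Proof of part 2.** We use Nemirovski's inequality [9]: for i.i.d. random vectors $Z_i$ in $\mathbb R^d$,
$$\mathbb E\Big\|\frac1M\sum_{i\le M}(Z_i-\mathbb EZ_i)\Big\|_\infty^2\le\frac{C\log(2d)}M\,\mathbb E\|Z_1\|_\infty^2.\tag{5}$$

*Step 1: replacing one marginal.* For a product measure $Q$, let $\Pi_u$ be the conditional expectation under $Q$ given the coordinates in $u$. Set $H_u(Q;f,g)=\langle\Pi_uf,\Pi_ug\rangle_{L^2(Q)}$, so that
$$\max_u|H_u(Q;f,g)|\le\|f\|_{L^2(Q)}\|g\|_{L^2(Q)}.\tag{6}$$
Let $Q^j=\widehat P_1\otimes\dots\otimes\widehat P_j\otimes P_{j+1}\otimes\dots\otimes P_p$ and $\Delta_j=\widehat P_j-P_j$. Deleting the $j$-th factor from $Q^j$ and from $P$ gives measures $Q^{(j)}$ and $P^{(j)}$. The measure $Q^{(j)}$ is independent of $\Delta_j$ and has mean $P^{(j)}$.

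For fixed $j$, let $f_x$ be the section of $f$ at $x_j=x$, and put $\bar f=\int f_x\,dP_j(x)$ and $\Delta_jf=\int f_x\,d\Delta_j(x)$. For any $f,g\in L^4(P)$, bilinearity gives
$$H_u(Q^j;f,g)-H_u(Q^{j-1};f,g)=\int\ell_{u,j}(Q^{(j)};x)\,d\Delta_j(x)+\mathbf 1_{\{j\notin u\}}H_u(Q^{(j)};\Delta_jf,\Delta_jg),\tag{7}$$
where
$$\ell_{u,j}(Q;x)=\begin{cases}H_{u\setminus\{j\}}(Q;f_x,g_x)&\text{if }j\in u,\\ H_u(Q;f_x,\bar g)+H_u(Q;\bar f,g_x)&\text{if }j\notin u.\end{cases}$$

Jensen's inequality and the fourth moment bound for an empirical mean give
$$\mathbb E\|f_x\|^4_{L^2(Q^{(j)})}\le\|f_x\|_4^4,\qquad \mathbb E\|\bar f\|^4_{L^2(Q^{(j)})}\le\|f\|_4^4,\qquad\mathbb E\|\Delta_jf\|_{L^2(Q^{(j)})}^4\le\frac{C\|f\|_4^4}{N^2}.$$
By (6), the maximum over $u$ of the modulus of the last term of (7) has $L^2$ norm at most $C\|f\|_4\|g\|_4/N$. For the first term, (5) applied conditionally on $Q^{(j)}$ gives the bound $C\sqrt{p/N}\,\|f\|_4\|g\|_4$. Summing over the coordinates, we get for every $j$
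$$\mathbb E\max_u|H_u(Q^j;f,g)-H_u(P;f,g)|^2\le\frac{Cp^3}N\|f\|_4^2\|g\|_4^2.\tag{8}$$

*Step 2: linearization.* Now let $g=f$ be the model. Apply (8), in $p-1$ variables, to the pairs $(f_x,f_x)$ and $(f_x,\bar f)$, and integrate in $x$. This gives
$$\int\mathbb E\max_u\big|\ell_{u,j}(Q^{(j)};x)-\ell_{u,j}(P^{(j)};x)\big|^2dP_j(x)\le\frac{C\kappa p^3}N.$$
By (5), replacing $Q^{(j)}$ by $P^{(j)}$ in the first term of (7) creates an error whose maximum over $u$ has $L^2$ norm at most $C\sqrt\kappa\,p^2/N$.

Whether or not $j\in u$, the function $\ell_{u,j}(P^{(j)};x)$ equals $\mathbb E(2Yg_u-g_u^2\mid X_j=x)$ up to an additive constant. Hence $e_u=H_u(\widehat P;f,f)-H_u(P;f,f)$ satisfies
$$e_u=\sum_j\int\mathbb E(2Yg_u-g_u^2\mid X_j=x)\,d\Delta_j(x)+r_u,\qquad \mathbb E\max_u|r_u|\le\frac{C\sqrt\kappa\,p^3}N.\tag{9}$$

*Step 3: the ratio.* Put $e_*=\max_u|e_u|$. By (8), $\mathbb Ee_*^2\le C\kappa p^3/N$. On the event $\{e_*\le1/4\}$, the variance of $f$ under $\widehat P$ is $1+e_{I_p}-e_\emptyset\ge1/2$, and the indices under $\widehat P$ satisfy
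$$S^u(\widehat P)-S^u=\frac{e_u-e_\emptyset-S^u(e_{I_p}-e_\emptyset)}{1+e_{I_p}-e_\emptyset}.$$
Since $g_\emptyset=0$ and $g_{I_p}=Y$, (9) shows that on this event
$$\max_u|S^u(\widehat P)-S^u-\overline\psi_u|\le2\max_u|r_u|+8e_*^2.\tag{10}$$

On the same event, the kurtosis of $f$ under $\widehat P$ is at most $64\int f^4d\widehat P$. This quantity exceeds $N$ with probability at most $64\kappa/N$. When it does not, Theorem 4.1, applied conditionally on the input sample, gives $\max_u|\widehat S_N^u-S^u(\widehat P)|\le1/N$ with probability at least $1-1/N$.

We may assume $s\sqrt N\ge2$, since (4) is trivial otherwise. Markov's inequality, applied to $e_*^2$ and to the right side of (10), now yields (4).

**Proof of part 3.** The convergence follows from (4) and the multivariate central limit theorem.

To compare the covariances, let $\mathcal H$ be the space of variables $\sum_j(a_j(X_j)+a_j(X_j'))$ with $a_j\in L^2(P_j)$ centered. The orthogonal projection of a variable $Z$ on $\mathcal H$ is given, up to additive constants, by
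$$2a_j(x)=\mathbb E(Z\mid X_j=x)+\mathbb E(Z\mid X_j'=x).$$
For $Z=YY^u$, the right side is $\mathbb E(2Yg_u-g_u^2\mid X_j=x)$ plus a constant. For $Z=(Y^v)^2$, with any $v\subset I_p$, it is $\mathbb E(Y^2\mid X_j=x)$ plus a constant.

Both vectors in (3) therefore project to $\frac12(\psi_{\mathbf u}(X)+\psi_{\mathbf u}(X'))$, whose covariance is $\Gamma^*_{\mathbf u}$. Projection does not increase the variance of any linear combination, which proves the claim. ∎

### 3.4 Simultaneous significance tests

For $v\subset w\subset I_p$, let $H_{v,w}$ be the hypothesis $S^v=S^w$. The choice $v=\emptyset$ gives the hypothesis $S^w=0$.

**Corollary 3.2.** *Reject $H_{v,w}$ when $\widehat S^w_N-\widehat S_N^v>2N^{-3/4}$. The probability of rejecting at least one true hypothesis, among all pairs $v\subset w$, is at most $C\kappa p^3N^{-1/4}$.*

*Proof.* Under $H_{v,w}$ we have $\|g_w-g_v\|_2^2=S^w-S^v=0$, hence $\psi_v=\psi_w$. Apply (4) with $s=N^{-1/4}$. ∎

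By Theorem 3.1, each of these tests is consistent against any fixed alternative.

## 4 Concentration inequality

### 4.1 A uniform deviation bound

**Theorem 4.1.** *The procedure $\mathcal A(\varepsilon,\delta,K)$ uses at most*
$$K\log(2/\delta)\exp\big(Cp^{1/4}\log^5(2p/\varepsilon)\big)$$
*runs. For every product input law and every model with $\kappa\le K$,*
$$\mathbb P\Big(\max_{u\subset I_p}|\widetilde S^u-S^u|>\varepsilon\Big)\le\delta.$$

We first show that a guess $\mu$ which is accurate on $\mathcal B(\mu)$ is accurate everywhere. The parameters are those of the procedure.

**Lemma 4.2.** *Let $\mu,\mu'$ be probability measures on $\mathcal P$. If $|\mu'(\varphi_b)-\mu(\varphi_b)|\le\tau$ for all $b\in\mathcal B(\mu)$, then $|\mu'(\varphi_b)-\mu(\varphi_b)|\le\varepsilon$ for all $b\in\mathcal P$.*

*Proof.* Fix $b\in\mathcal P$. Splitting according to the smallest element of $a\cap b$ gives
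$$\varphi_b=1-\sum_{i\in b}(1-\varphi_{\{i\}})\,\varphi_{b\cap\{1,\dots,i-1\}}.$$
When the selection stops, (2) fails for every set. So each $\varphi_{b\cap\{1,\dots,i-1\}}$ is within $\zeta$, in $L^2(\mu)$, of a combination $q_i=\sum_lx_l\varphi_{b_l}$ with $\sum_l|x_l|\le\sqrt n$. Set
$$q=1-\sum_{i\in b}(1-\varphi_{\{i\}})q_i.$$
Then $\|q-\varphi_b\|_{L^2(\mu)}\le p\zeta$, and $q(a)=1$ whenever $a\cap b=\emptyset$. Consequently, for **every** $a\in\mathcal P$,
$$q_-(a):=q(a)^2(1-|a\cap b|)\le\varphi_b(a)\le q(a)^2=:q_+(a).$$
Under $\mu$ this bracket is narrow:
$$\mu(q_+-q_-)\le p\,\|q-\varphi_b\|^2_{L^2(\mu)}\le p^3\zeta^2\le\varepsilon/2.$$

We have $|a\cap b|=\sum_{i\in b}(1-\varphi_{\{i\}}(a))$. By (1), each of $q_\pm$ is thus a linear combination of the functions $\varphi_{b'}$, $b'\in\mathcal B(\mu)$. The absolute values of its coefficients sum to at most $(1+2p\sqrt n)^2(1+2p)\le27p^3n$. Hence $|\mu'(q_\pm)-\mu(q_\pm)|\le\varepsilon/2$. Integrating the bracket against $\mu'$ gives the result. ∎

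*Proof of Theorem 4.1.* The procedure calls Lemma 2.1 at most $r(n+1)^2(p+1)^3$ times. With the values of $n$, $\tau$ and $\delta'$, this gives the cost bound. By a union bound, all the estimates $y_b$ are accurate to $\tau/4$ with probability at least $1-\delta$. We work on this event.

Suppose that $\mu$ is updated to $\mu^+$ using the set $b$. Then $\pm(\mu_f(\varphi_b)-\mu(\varphi_b))>\tau/2$, with the sign of the update. By Hoeffding's lemma, the Kullback-Leibler divergences satisfy
$$\mathrm{KL}(\mu_f\|\mu)-\mathrm{KL}(\mu_f\|\mu^+)=\pm\tau\mu_f(\varphi_b)-\log\mu(e^{\pm\tau\varphi_b})\ge\frac{\tau^2}2-\frac{\tau^2}8.$$
The initial divergence is at most $p\log2$, whereas $r$ updates would lower it by at least $3p/4$. So the procedure stops at step 2 of some round. At that time $|\mu_f(\varphi_b)-\mu(\varphi_b)|\le\tau$ on $\mathcal B(\mu)$, and Lemma 4.2 concludes. ∎

It remains to prove Proposition 2.2.

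### 4.2 A lemma on rectangles

Fix probability measures $\mu,\nu$ on $\mathcal P$ and a number $0<\eta\le1/2$. Put
$$\Omega=\operatorname{supp}\mu\times\operatorname{supp}\nu,\qquad\Omega_+=\{(a,b)\in\Omega:a\cap b\ne\emptyset\},\qquad m=\mu\otimes\nu,\qquad L=\log(2p/\eta).$$
A *rectangle* is a nonempty product set contained in $\Omega$. Norms and scalar products in this subsection are Euclidean.

**Lemma 4.3.** *There are absolute constants $c_0,C_0>0$ with the following property, where $\gamma=c_0/(L\sqrt p)$. Let $\pi\le m$ be a measure carried by $\Omega_+$ with $\pi(\Omega)\ge\eta$, and let $\lambda\ge m/2$ be a probability measure on $\Omega$. Then some rectangle $R\subset\Omega_+$ satisfies*
$$\pi(R)\ge\gamma\,\pi(\Omega)\,\lambda(R)\qquad\text{and}\qquad m(R)\ge e^{-C_0L^3}.$$

*Proof.* **Step 1: isolating one common element.** Choose $l$ uniformly in $\{1,\dots,\lceil\log_2p\rceil+1\}$, and put each index in a set $J$ independently with probability $2^{-l}$. Suppose $|a\cap b|=s\ge1$. Given $l=\lceil\log_2s\rceil+1$, the probability that $|a\cap b\cap J|=1$ is $s2^{-l}(1-2^{-l})^{s-1}\ge1/8$.

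We can therefore fix $J$ so that the restriction $\pi'$ of $\pi$ to $\{|a\cap b\cap J|=1\}$ has mass at least $c\pi(\Omega)/L$. On this set, let $z(a,b)$ be the unique element of $a\cap b\cap J$. For $R\subset\Omega$ define $v(R)\in\mathbb R^p$ by $v_i(R)=\pi'(R\cap\{z=i\})$. Then
$$\sigma:=\|v(\Omega)\|\ge\frac{c\,\pi(\Omega)}{L\sqrt p},\qquad\|v(R)\|\le\pi'(R)\le m(R)\le2\lambda(R).\tag{11}$$
Let $\Lambda=\log(4p/\sigma^2)$, so that $1<\Lambda\le CL$. Let $j$ be the least even integer not below $\Lambda$, and set
$$t=24j,\qquad\theta=\frac1{24t\Lambda}\ge\frac c{L^2}.$$

**Step 2: an extremal rectangle.** Let $R_0=E\times F$ maximize $\|v(R)\|/\lambda(R)^{1-\theta}$ over all rectangles, and put $\rho=\|v(R_0)\|/\lambda(R_0)$. Comparison with $\Omega$ gives $\rho\lambda(R_0)^\theta\ge\sigma$, and (11) gives $\rho\le2$. Hence
$$\rho\ge\sigma,\qquad\lambda(R_0)\ge(\sigma/2)^{1/\theta}.\tag{12}$$

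Let $\tilde\mu$ and $\tilde\nu$ be the marginals of $\lambda(\cdot\mid R_0)$. In the rest of the proof, expectations are taken over independent $a,a'\sim\tilde\mu$ and $b\sim\tilde\nu$. For $a\in E$ and $b\in F$ define
$$\alpha(a)=\frac{v(\{a\}\times F)}{\rho\,\lambda(\{a\}\times F)},\qquad\beta(b)=\frac{v(E\times\{b\})}{\rho\,\lambda(E\times\{b\})},\qquad h=\frac{v(R_0)}{\|v(R_0)\|}.$$
The entries of $\alpha(a)$ lie in $[0,2/\sigma]$ and vanish outside $a\cap J$. For $E'\subset E$ we have $\mathbb E[\alpha\mathbf 1_{E'}]=v(E'\times F)/\|v(R_0)\|$. Thus $\mathbb E\alpha=h$ and, by maximality of $R_0$,
$$\|\mathbb E[\alpha\mathbf 1_{E'}]\|\le\tilde\mu(E')^{1-\theta}.\tag{13}$$
Taking $E'=E\setminus\{a\}$ and the scalar product with $h$, we get
$$1-\tilde\mu(a)\langle\alpha(a),h\rangle\le(1-\tilde\mu(a))^{1-\theta}\le1-(1-\theta)\tilde\mu(a).$$
Therefore
$$\langle\alpha(a),h\rangle\ge1-\theta\qquad\text{for every }a\in E.\tag{14}$$
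The same statements hold for $\beta$.

**Step 3: the scalar product $\langle\alpha,\beta\rangle$ is rarely small.** For a function $0\le\phi\le B$ on $E$, (13) and Jensen's inequality give
$$\|\mathbb E[\phi\alpha]\|\le\int_0^B\tilde\mu(\phi>x)^{1-\theta}dx\le B^\theta(\mathbb E\phi)^{1-\theta}.$$
For $T=(i_1,\dots,i_l)\in I_p^l$ write $\alpha_T=\alpha_{i_1}\cdots\alpha_{i_l}$, and let
$$A_l=\mathbb E\langle\alpha(a),\alpha(a')\rangle^l=\sum_{T\in I_p^l}(\mathbb E\alpha_T)^2.$$
Apply the preceding bound to $\phi=\alpha_T$, and then Hölder's inequality to the $p^l$ terms:
$$A_{l+1}=\sum_{T\in I_p^l}\|\mathbb E[\alpha_T\alpha]\|^2\le(2/\sigma)^{2l\theta}\sum_{T\in I_p^l}(\mathbb E\alpha_T)^{2(1-\theta)}\le e^{l\theta\Lambda}A_l^{1-\theta}.$$
Since $A_0=1$, induction yields $A_t\le e^{t^2\theta\Lambda/2}=e^{j/2}$.

Write $\alpha=\langle\alpha,h\rangle(h+\xi)$ and $\beta=\langle\beta,h\rangle(h+\omega)$, with $\xi$ and $\omega$ orthogonal to $h$. By (14),
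$$\mathbb E\big(1+\langle\xi(a),\xi(a')\rangle\big)^t\le(1-\theta)^{-2t}A_t\le e^j.$$
Every term in the binomial expansion of the left side is nonnegative, because $\mathbb E\langle\xi(a),\xi(a')\rangle^l=\|\mathbb E\xi^{\otimes l}\|^2$. Keeping only the term $l=j$ gives
$$\|\mathbb E\xi^{\otimes j}\|^2\le e^j\Big/\binom tj\le(e/24)^j\le8^{-j}.$$
The same bound holds for $\omega$, so
$$\mathbb E\langle\xi(a),\omega(b)\rangle^j=\langle\mathbb E\xi^{\otimes j},\mathbb E\omega^{\otimes j}\rangle\le8^{-j}.$$
Let $Z=\{(a,b)\in R_0:\langle\xi(a),\omega(b)\rangle<-1/2\}$. As $j$ is even, Markov's inequality gives $(\tilde\mu\otimes\tilde\nu)(Z)\le4^{-j}$.

We transfer this bound to $\pi'$. From $\lambda\ge m/2$ we get, on $R_0$,
$$\tilde\mu(a)\tilde\nu(b)\ge\frac{m(a,b)\,m(R_0)}{4\lambda(R_0)^2}.$$
Also $\rho^2\lambda(R_0)^2\le\pi'(R_0)m(R_0)$ by (11). Hence
$$\pi'(Z)\le m(Z)\le\frac4{\rho^2}\,4^{-j}\pi'(R_0)\le(e/4)^j\pi'(R_0)\le\frac12\pi'(R_0).$$

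**Step 4: conclusion.** Let $(a,b)\in R_0\setminus Z$ have positive $\pi'$-mass. The supports of $\alpha(a)$ and $\beta(b)$ meet only at $z=z(a,b)$. So
$$\alpha_z(a)\beta_z(b)=\langle\alpha(a),\beta(b)\rangle\ge(1-\theta)^2/2\ge1/4,$$
and one of the two factors is at least $1/2$. By symmetry, we may assume that $\alpha_z(a)\ge1/2$ on a subset of $R_0$ of $\pi'$-mass at least $\pi'(R_0)/4$.

Put $E_i=\{a\in E:\alpha_i(a)\ge1/2\}$. For some $i$ we then have $v_i(E_i\times F)\ge\pi'(R_0)/(4p)$. Let
$$R=E_i\times\{b\in F:i\in b\}.$$
Both sets of every pair in $R$ contain $i$, so $R\subset\Omega_+$. By the definition of $\alpha$ and by (12),
$$\pi(R)\ge v_i(E_i\times F)\ge\frac\rho2\lambda(E_i\times F)\ge\frac\sigma2\lambda(R),$$
$$m(R)\ge\frac{\pi'(R_0)}{4p}\ge\frac{\sigma}{4p}\Big(\frac\sigma2\Big)^{1/\theta}\ge e^{-C_0L^3}.$$
Together with (11), this proves the lemma. ∎

### 4.3 Proof of Proposition 2.2

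The *weight* $\mathrm w(B)$ of a function $B$ on $\Omega$ is the least value of $\sum_R|x_R|$ over all representations $B=\sum_Rx_R\mathbf 1_R$ by rectangles. The weight is subadditive. It is also submultiplicative, since a nonempty intersection of rectangles is a rectangle.

**Lemma 4.4.** *There is a function $B$ on $\Omega$ such that*
$$\|B-\mathbf 1_{\Omega\setminus\Omega_+}\|_{L^2(m)}\le2\sqrt\eta\qquad\text{and}\qquad\mathrm w(B)\le\exp(Cp^{1/4}L^5).$$

*Proof.* **Step 1: duality.** Let $\pi$ be as in Lemma 4.3, and let $\mathcal R$ be the family of rectangles $R\subset\Omega_+$ with $m(R)\ge e^{-C_0L^3}$. Consider the linear program
$$s=\max\Big\{\int W\,d\pi:\ W=\sum_{R\in\mathcal R}x_R\mathbf 1_R,\ x_R\ge0,\ W\le1\text{ on }\Omega\Big\}.$$
Lemma 4.3 with $\lambda=m$ shows that $s>0$. By duality, there is a measure $\lambda_0$ of mass $s$ with $\lambda_0(R)\ge\pi(R)$ for all $R\in\mathcal R$.

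Lemma 4.3 with $\lambda=\frac12(m+\lambda_0/s)$ gives $R\in\mathcal R$ with $\pi(R)>0$ and
$$\pi(R)\ge\gamma\,\pi(\Omega)\,\frac{\pi(R)}{2s}.$$
An optimal $W$ therefore satisfies
$$0\le W\le\mathbf 1_{\Omega_+},\qquad\int W\,d\pi\ge\frac\gamma2\pi(\Omega),\qquad\mathrm w(W)\le e^{C_0L^3}.\tag{15}$$
The last bound holds because $\sum_Rx_Rm(R)=\int W\,dm\le1$.

**Step 2: iteration.** Start with $D=0$. As long as $\pi=e^{-D}\mathbf 1_{\Omega_+}m$ has mass at least $\eta$, add to $D$ a function $W$ satisfying (15). Since $e^{-x}\le1-x/2$ on $[0,1]$, each step multiplies the mass of $\pi$ by at most $1-\gamma/4$. The process ends after at most
$$M=\lceil4\gamma^{-1}\log(1/\eta)\rceil+1\le C\sqrt p\,L^2$$
steps. The final function satisfies $0\le D\le M$ and $\mathrm w(D/M)\le e^{C_0L^3}$, and it vanishes outside $\Omega_+$. In particular,
$$\|e^{-D}-\mathbf 1_{\Omega\setminus\Omega_+}\|^2_{L^2(m)}\le\int_{\Omega_+}e^{-D}dm\le\eta.$$

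**Step 3: polynomial approximation.** By [21, Theorem 4.1], the function $e^{-x}$ is approximated within $\eta$, uniformly on $[0,M]$, by a polynomial $q$ of degree
$$d\le C\sqrt{\max\{M,\log(1/\eta)\}\log(1/\eta)}\le Cp^{1/4}L^{3/2}.$$
Then $B=q(D)$ has the required accuracy.

Since $|q|\le2$ on $[0,M]$, its coefficients in the Chebyshev basis $T_l(2x/M-1)$ are at most $4$ in absolute value. The absolute values of the coefficients of $T_l$ sum to at most $3^l$. As $\mathrm w(2D/M-1)\le3e^{C_0L^3}$, we obtain
$$\mathrm w(B)\le4(d+1)\big(9e^{C_0L^3}\big)^d\le\exp(Cp^{1/4}L^5).\qquad∎$$

*Proof of Proposition 2.2.* Suppose that $b_1,\dots,b_n$ have been selected. Let $d_l\in(\zeta^2,1]$ be the minimum in (2) for $b=b_l$.

In $L^2(\mu)\oplus\mathbb R^n$, consider the vectors $(\varphi_{b_l},\mathbf e_l)$, where $(\mathbf e_l)$ is the canonical basis. The squared distance from the $l$-th vector to the span of the preceding ones is $1+d_l$. Let $o_1,\dots,o_n$ be the Gram-Schmidt orthonormalization of these vectors, and let $\chi_l\in L^2(\mu)$ be the first component of $o_l$.

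The scalar product of $o_l$ with $(\varphi_{b_l},\mathbf e_l)$ is $\sqrt{1+d_l}$, and its coordinate along $\mathbf e_l$ is $1/\sqrt{1+d_l}$. Hence
$$\langle\chi_l,\varphi_{b_l}\rangle_{L^2(\mu)}=\frac{d_l}{\sqrt{1+d_l}}\ge\frac{\zeta^2}2.$$
By orthonormality, $\|\chi_l\|_{L^2(\mu)}\le1$, and the sum of any subfamily of the $\chi_l$ has norm at most $\sqrt n$. So, for all $E,F\subset\mathcal P$,
$$\Big|\frac1n\sum_{l\le n}\mathbf 1_F(b_l)\langle\chi_l,\mathbf 1_E\rangle_{L^2(\mu)}\Big|\le\frac1{\sqrt n}.$$

Apply Lemma 4.4 with $\nu=\frac1n\sum_l\delta_{b_l}$ and $\eta=\zeta^4/64$. We get
$$\frac{\zeta^2}2\le\frac1n\sum_l\langle\chi_l,B(\cdot,b_l)\rangle_{L^2(\mu)}+\frac1n\sum_l\|\varphi_{b_l}-B(\cdot,b_l)\|_{L^2(\mu)}\le\frac{\mathrm w(B)}{\sqrt n}+\frac{\zeta^2}4.$$
Thus $n\le16\,\mathrm w(B)^2/\zeta^4$, which is the announced bound. ∎

**Remark 4.5.** The proof of Theorem 4.1 uses the model only through approximate values of $\mu_f(\varphi_b)$. It therefore recovers within $\varepsilon$ the probabilities of all conjunctions under an arbitrary law on $\{0,1\}^p$, after adding the negated variables as coordinates. The number of statistical queries and their inverse tolerance are at most $\exp(Cp^{1/4}\log^5(2p/\varepsilon))$. Treating the label as one more coordinate, this lowers the exponent $1/3$ of [8] to $1/4$ for the query complexity of agnostic learning of conjunctions. It does not improve the running time.

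## 5 Berry-Esseen theorem

This section quantifies the joint Gaussian approximation for any $k\le2^p$, under the sixth moment assumption that [11] uses for $k=1$. A *box* is a product of closed intervals. For a box $B$, we write $B^s$ for its closed $s$-neighbourhood in the supremum norm.

**Theorem 5.1.** *Let $\kappa_6=\mathbb EY^6<\infty$, $Z_N=\sqrt N(\widehat S_N^{\mathbf u}-S^{\mathbf u})$ and $G\sim\mathcal N_k(0,\Gamma_{\mathbf u}^*)$. For every box $B$ and every $0<s\le1$,*
$$\mathbb P(Z_N\in B)\le\mathbb P(G\in B^s)+\frac{C\kappa_6p^5}{s^3\sqrt N},\tag{16}$$
*and the same holds with $Z_N$ and $G$ exchanged. If all the diagonal entries of $\Gamma^*_{\mathbf u}$ are at least $\sigma^2$, with $0<\sigma\le1$, then*
$$\sup_B|\mathbb P(Z_N\in B)-\mathbb P(G\in B)|\le C\Big(\frac{\kappa_6^2\,p^{13}}{\sigma^6N}\Big)^{1/8}.$$

*Proof.* We use the smoothing of maxima of [4]. By the Cauchy-Schwarz inequality, the $j$-th term of $\psi_u$ is bounded in absolute value by $2+2\mathbb E(Y^2\mid X_j)$, uniformly in $u$. Hence $\mathbb E\max_u|\psi_u|^3\le C\kappa_6p^3$. Also, $\psi_u$ is an orthogonal projection of $2Yg_u-g_u^2-S^uY^2$, so its variance is at most $16\kappa$. This gives $\mathbb E\|G\|_\infty^3\le C(\kappa p)^{3/2}\le C\kappa_6p^3$.

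It is enough to consider a bounded box $B=\prod_l[a_l,b_l]$. With $\beta=4\log(2k)/s$, put
$$F(x)=\beta^{-1}\log\sum_{l\le k}\big(e^{\beta(x_l-b_l)}+e^{\beta(a_l-x_l)}\big),\qquad H(x)=\chi(F(x)/s).$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Then $\mathbf 1_B\le H\le\mathbf 1_{B^{s/2}}$.

The $i$-th derivative of $F$ in a direction $y$ is $\beta^{i-1}$ times the $i$-th cumulant of a variable bounded by $\|y\|_\infty$. So the third derivative of $H$ in that direction is at most $Cp^2s^{-3}\|y\|_\infty^3$ in absolute value. Replace the $2N$ summands of $\sqrt N\,\overline\psi_{\mathbf u}$, one at a time, by Gaussian vectors with the same mean and covariance. Taylor's formula gives
$$\big|\mathbb EH(\sqrt N\,\overline\psi_{\mathbf u})-\mathbb EH(G)\big|\le\frac{C\kappa_6p^5}{s^3\sqrt N}.$$
Combining this with (4) at level $s/2$ proves (16) and its counterpart.

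For the last claim we use Nazarov's inequality [4, Lemma A.1]. It states that a centered Gaussian vector $G'$ in $\mathbb R^d$, $d\ge2$, with variances at least $\sigma^2$ satisfies, for every $y\in\mathbb R^d$,
$$\mathbb P(G'_l\le y_l+s\text{ for all }l)-\mathbb P(G'_l\le y_l\text{ for all }l)\le Cs\sqrt{\log d}/\sigma.$$
Applied to $(G,-G)$, it shows that moving all the faces of a box by $s$ changes its Gaussian measure by at most $Cs\sqrt p/\sigma$. We conclude by taking $s^4=\kappa_6p^{9/2}\sigma/\sqrt N$. If this value of $s$ exceeds $1$, the claimed bound is trivial. ∎
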